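# Sample Thresholds for Predicting Two-Layer Deep Gaussian Processes with Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Yang, Hao and Shafto replace a deep Gaussian process (DGP) by the Gaussian process (GP) with the same second moment, and use the fourth moment to judge the replacement. We ask how much prediction can gain from fourth and higher moments, by studying the best predictor that is a polynomial of fixed degree in the responses. The DGP has one hidden unit and a squared exponential output layer. Inputs are uniform in a cube of fixed dimension $d\ge2$, the Gaussian noise level is fixed, and the ratio $N$ of hidden amplitude to output length scale grows. To explain a fixed fraction of the variance, the moment-matched GP needs $N^{d+o(1)}$ samples and the posterior mean needs $N^{1+o(1)}$. With a squared exponential input layer, we prove that the exponent of the best cubic predictor is exactly $(5d^2-2d-4)/(9d-10)$, and that polynomials cannot reach exponent one without moments of order at least $e^{c\sqrt d}$. With a linear input layer we find the exponent at every degree. It first equals one with moments of order $2d$.

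## 1 INTRODUCTION

Composing GPs gives a prior that can learn hidden features (Damianou and Lawrence, 2013), at the price of an intractable posterior. Lu et al. (2019) observed that some moments of this prior remain explicit. Their second moment is an effective kernel for ordinary GP regression, and their fourth moment records dependence that this GP discards.

The natural improvement is to put the discarded moments to work. GP regression is linear in the responses. A cubic predictor can also exploit the fourth moments linking the test value to the data, and a predictor of degree $D$ can exploit those of order up to $D+1$. We measure the gain for two models of Lu et al., SE[SE] and SE[Lin], where SE means squared exponential and the bracket holds the kernel of the input layer. We assume uniform inputs and fixed noise, and let the amplitude of the scalar hidden layer grow.

Sec. 2 defines the models and their sample thresholds. Sec. 3 gives a general lower bound and the two benchmarks, exponent $d$ for the GP and exponent $1$ for the posterior mean. In Sec. 4 we show that the fourth moment of SE[SE] lowers the exponent only to about $5d/9$ for large $d$. Sec. 5 treats all degrees, exactly for SE[Lin] and by a lower bound for SE[SE]. The predictors attaining the exact exponents are constructed in Sec. 6, and Sec. 7 interprets the results.

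### 1.1 Related Works

The non-Gaussian character of DGP priors was studied further by Lu and Shafto (2021) and Pleiss and Cunningham (2021). Kozdoba and Mannor (2026) proved that it can survive infinite depth. These works do not quantify the value of a given moment for prediction.

The closest statistical result is due to Giordano et al. (2022). They proved that every mean-zero GP is polynomially suboptimal on a compositional class where suitable DGPs are nearly optimal (Finocchio and Schmidt-Hieber, 2023). Their worst-case bound rests on the linearity of the GP mean. Ours hold on average under the DGP itself and cover nonlinear predictors. These include first-order fourth-cumulant corrections to the GP mean, of the kind derived by Yaida (2020) and Naveh et al. (2021), which are cubic.

Lemma 1 adapts the cumulant bound of Schramm and Wein (2022) for polynomial estimation; see also Sohn and Wein (2025). To make it sharp here, we first remove low frequencies and nearby inputs. Low-degree bounds for single-index models (Damian et al., 2024) concern a different limit, with growing dimension and fixed link. Our predictor combines ridgelets (Candès, 1999) with a smoothed Wigner distribution (Flandrin, 1999).

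## 2 DGP and Polynomial Predictor Overview

Let $g$ and $h$ be independent centered GPs, and let
$$f(x)=g(Nh(x)),\qquad x\in[0,1]^d,\quad d\ge2 .$$
The output layer $g$ has covariance $K(t-t')$, where
$$K(t)=e^{-t^2/2}=\int e^{i\omega t}\mu(\omega)\,d\omega$$
and $\mu$ is the standard normal density. In SE[Lin], $h(x)=b\cdot x$ with $b\sim\mathcal N(0,I_d)$. In SE[SE], $h$ has covariance $e^{-|x-x'|^2/2\ell_1^2}$, so that
$$h(x)=e^{-|x|^2/2\ell_1^2}\sum_{\mathbf p\in\mathbb N^d}\frac{\zeta_{\mathbf p}\,x^{\mathbf p}}{\ell_1^{|\mathbf p|}\sqrt{\mathbf p!}}\tag{1}$$
with independent standard normal $\zeta_{\mathbf p}$. In the notation of Lu et al., $N=\sigma_1/\ell_2$, and $N^2$ is the expressivity parameter $\chi$ of SE[SE].

The inputs $X=(x_0,\dots,x_n)$ are independent and uniform. Write $f_i=f(x_i)$. We observe $y_i=f_i+\sigma\xi_i$ for $1\le i\le n$, with independent standard normal $\xi_i$ and fixed $\sigma>0$. The risk at degree $D$ is
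$$R_D=\mathbb E\,\min_{\deg P\le D}\mathbb E\big[(f_0-P(y))^2\mid X\big].$$
The coefficients of $P$ may depend arbitrarily on $X$ and on the prior. The test value enters this minimization only through moments of order at most $D+1$, and all moments of the training responses are granted for free. Predicting zero has risk $1$. By sign symmetry, only odd $D$ need be considered.

We take $n=\lfloor N^\theta\rfloor$ and let $N\to\infty$ with everything else fixed. Since $R_D$ is nonincreasing in $n$, we define the threshold
$$\theta_D=\sup\{\theta>0:R_D\to1\}.$$
Whenever we give the value of $\theta_D$, we also prove $\limsup R_D<1$ for all $\theta>\theta_D$.

Put $h_{ij}=h(x_i)-h(x_j)$ and $K_{ij}=K(Nh_{ij})$. Let $\|\cdot\|$ be the $L^2$ norm over $h$ with inputs fixed. Given $h$, Isserlis' theorem writes each moment of $f$ as a sum over pairings of products of the $K_{ij}$. For fixed inputs, the formulas of Lu et al. read
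$$\mathbb EK_{01}=(1+N^2\|h_{01}\|^2)^{-1/2},\qquad \mathbb EK_{01}K_{23}=\det(I+N^2G)^{-1/2},\tag{2}$$
where $G$ is the covariance matrix of $(h_{01},h_{23})$.

Constants $c,C>0$ may depend on fixed parameters, but not on $N$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$.

## 3 Second Moment and Posterior Mean

For a cutoff $\tau>0$, let
$$c_i=\int_{|\omega|>\tau}\cos(N\omega h_{0i})\,\mu(\omega)\,d\omega$$
be the high-frequency part of $K_{0i}$. Joint cumulants are denoted by $\kappa$.

**Lemma 1.** *Fix the inputs and a set $S\subset\{1,\dots,n\}$. For any law of $h$ and any polynomial $P$ of degree at most $D$ with $\mathbb EP(y)^2=1$,*
$$(\mathbb Ef_0P)^2\le C\Big[\tau+\sum_{i\notin S}\mathbb Ec_i^2+\sum_{i\in S}\sum_{s=0}^{D-1}\sum_{j_1,\dots,j_s}\kappa(c_i,f_{j_1},\dots,f_{j_s})^2\Big].\tag{3}$$
*All indices are training indices, and $C$ depends only on $D$ and $\sigma$.*

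For the proof, split $g=g_-+g_+$ into independent parts with frequencies $|\omega|\le\tau$ and $|\omega|>\tau$. The variance of $g_-$ is at most $\tau$, which gives the first term. Gaussian integration by parts, given $h$, yields
$$\mathbb E[g_+(Nh(x_0))P]=\sum_i\mathbb E[c_i\,\partial_iP].$$
The terms with $i\notin S$ add up to $\sigma^{-1}\mathbb E[P\sum_{i\notin S}c_i\xi_i]$, and Cauchy–Schwarz gives the second term of (3). For $i\in S$ we use the cumulant expansion
$$\mathbb E[c_i\,\partial_iP]=\sum_s\frac1{s!}\sum_{j_1,\dots,j_s}\kappa(c_i,f_{j_1},\dots,f_{j_s})\,\mathbb E[\partial_i\partial_{j_1}\cdots\partial_{j_s}P].$$
It follows by comparing coefficients, since $\mathbb E[c_ie^{t\cdot y}]/\mathbb E[e^{t\cdot y}]$ generates these cumulants. Bessel's inequality for the Hermite polynomials of the noise gives $\sum_{\mathbf p}\sigma^{2|\mathbf p|}(\mathbb E\partial^{\mathbf p}P)^2/\mathbf p!\le1$. A last application of Cauchy–Schwarz proves (3). ∎

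The supremum of the left side of (3) is at most one, and its mean over $X$ is $1-R_D$. To prove $R_D\to1$, it therefore suffices to show that, for each fixed $\tau$, both sums tend to zero in probability.

In both models $\|h_{0i}\|\asymp|x_i-x_0|$, and so
$$0\le\mathbb Ec_i\le e^{-cN^2|x_i-x_0|^2},\qquad \mathbb Ec_i^2\le \frac{C}{N|x_i-x_0|}.\tag{4}$$
The second bound holds because $c_i$ is a fixed $L^2(\mathbb R)$ function of $Nh_{0i}$, whose density is at most $C/(N|x_i-x_0|)$.

**Lemma 2.** *In both models $\theta_1=d$. The risk of the posterior mean tends to $1$ for $\theta<1$ and to $0$ for $\theta>1$.*

If $\theta<d$ and $\epsilon>0$ is small, then with probability tending to one no training input lies within $N^{\epsilon-1}$ of $x_0$. Eq. (4) and Lemma 1, with all indices in $S$, give $R_1\to1$. If $\theta>d$, averaging the responses within distance $N^{-1-\epsilon}$ of $x_0$ is consistent by (2).

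For $\theta<1$, reveal $h$ to the predictor. The explained variance is then at most $\sigma^{-2}\sum_iK_{0i}^2$, whose mean is $O(n/N)$.

For $\theta>1$, Gaussian tail bounds give the following outside an event of negligible probability. The coefficients $\zeta_{\mathbf p}$ with $|\mathbf p|\le\log N$, or the entries of $b$, are bounded by $\log N$. The remaining terms of (1) sum to at most $N^{-2}$ uniformly. Finally, $|g|,|g'|\le\log N$ on $[-N^2,N^2]$.

Round the retained coefficients to multiples of $N^{-2}$. The range of $Nh$ lies in a fixed interval of length $O(N\log N)$. On it, approximate $g$ by a step function with step length $1/\log^2N$ and values in $\mathbb Z/\log N$. This gives a deterministic family of at most $\exp(N\log^CN)$ functions bounded by $\log N$, one of which is uniformly within $C/\log N$ of $f$. By the sub-Gaussian maximal inequality, least squares over this family has risk $o(1)+O(\sqrt{N/n}\,\log^CN)$. The posterior mean does at least as well. ∎

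**Remark 1.** The best linear predictor is GP regression with the effective kernel in (2). Thus $\theta_1=d$ is the threshold of the method of Lu et al. at the true hyperparameters.

## 4 Fourth Moment of SE[SE]

**Theorem 1.** *For SE[SE] in the setting of Sec. 2,*
$$\theta_3=\theta_*:=\frac{5d^2-2d-4}{9d-10}.$$

We prove the lower bound here and the upper bound in Sec. 6. Put $\gamma=4(d-1)/(9d-10)$. Then $\gamma\le1/2$ and
$$\theta_*=d-(d-1)\gamma,\qquad 3\theta_*=d+2+(\tfrac32d-2)\gamma .\tag{5}$$

### 4.1 Nearly Proportional Increments

The fourth moment in (2) is large when two increments of $h$ are nearly proportional. The next two lemmas show what this forces on the inputs.

**Lemma 3.** *Let $h$ have the SE kernel and fix $s$. For all points $x_0,\dots,x_s$ of the cube, real weights $\omega_j$, and polynomials $P$ of bounded degree and bounded coefficients,*
$$\Big|\sum_j\omega_jP(x_j)\Big|\le C\,\Big\|\sum_j\omega_jh(x_j)\Big\| .$$

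By (1) and Cauchy–Schwarz, the inequality holds with $e^{-|x|^2/2\ell_1^2}Q(x)$ in place of $P$, whenever $Q$ has degree at most $s$ and bounded coefficients. Take $F=e^{|x|^2/2\ell_1^2}P$ and
$$Q(x)=\sum_{t=0}^s\int_{\Delta_t}\nabla^tF\Big(\sum_{j\le t}v_jx_j\Big)[x-x_0,\dots,x-x_{t-1}]\,dv,$$
where $\Delta_t$ is the standard simplex, of volume $1/t!$. This is the Kergin interpolant, which agrees with $F$ at $x_0,\dots,x_s$ (Kergin, 1980; Micchelli, 1980). The formula bounds its coefficients uniformly in the points. ∎

**Lemma 4.** *Let $h$ have the SE kernel. Let $a=x_0-x_1$ and $a'=x_2-x_3$ be nonzero chords with midpoints $m$ and $m'$. The sine $\Theta$ of the $L^2$ angle between $h_{01}$ and $h_{23}$ satisfies*
$$\Theta\ge c\Big(\sin\angle(a,a')+|m-m'|+\big||a|^2-|a'|^2\big|\Big),\tag{6}$$
*and*
$$\mathbb EK_{01}K_{23}\le\min\Big(1,\frac{C}{N^2|a||a'|\Theta}\Big).\tag{7}$$

To see this, choose $r$ with $\|h_{01}/|a|-rh_{23}/|a'|\|\le C\Theta$. After exchanging $x_2$ and $x_3$ if needed, $r\ge0$. Let $\delta P=(P(x_0)-P(x_1))/|a|$, and define $\delta'P$ likewise for the second chord. Lemma 3 gives $|\delta P-r\delta'P|\le C\Theta$. We test this on three kinds of polynomial.

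Linear $P$ give $\big|a/|a|-ra'/|a'|\big|\le C\Theta$. Hence the directions agree to within $C\Theta$ and $|r-1|\le C\Theta$, so we may replace $r$ by $1$.

Next take $P=(x-m)^\top U(x-m)$, where $U$ is a symmetric orthogonal matrix sending the direction of $a'$ to that of $m'-m$. Then $\delta P=0$ and $\delta'P=2|m'-m|$.

Finally, $P=((x-m)\cdot a/|a|)^3$ has $\delta P=|a|^2/4$. The two previous steps give $\delta'P=|a'|^2/4+O(\Theta)$. This proves (6).

Eq. (7) follows from (2), since $\det G=\|h_{01}\|^2\|h_{23}\|^2\Theta^2$. ∎

### 4.2 Lower Bound for Cubic Predictors

Let $\theta<\theta_*$ and $\lambda=N^\gamma$. Apply Lemma 1 with $S=\{i:N|x_i-x_0|>\lambda\}$. By (4) and (5), the first sum has mean at most
$$Cn\lambda^{d-1}N^{-d}\le CN^{\theta-\theta_*}\to0 .$$

For $i\in S$, $\mathbb Ec_i$ is negligible and $\kappa(c_i,f_j)=0$. The remaining cumulant is $\operatorname{Cov}(c_i,K_{jl})$. It vanishes for $j=l$, and otherwise differs negligibly from $\mathbb Ec_iK_{jl}$. Put $a=x_0-x_i$, $a'=x_j-x_l$ and $\Lambda=N|a|$. Completing the square in $\omega'$ gives
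$$\begin{aligned}\mathbb Ec_iK_{jl}&=\int_{|\omega|>\tau}\int e^{-N^2\|\omega h_{0i}+\omega'h_{jl}\|^2/2}\mu(\omega')\mu(\omega)\,d\omega'\,d\omega\\&\le\min\Big(1,\frac C{N|a'|}\Big)e^{-c\Lambda^2\Theta^2}.\end{aligned}\tag{8}$$

*Distinct indices.* Square (8), insert (6), and integrate over the second chord. Its midpoint contributes $C\Lambda^{-d}$ and its direction contributes $C\Lambda^{1-d}$. Its length contributes
$$\int_0^{\sqrt d}\min(1,(Nr)^{-2})\,e^{-c\Lambda^2(r^2-|a|^2)^2}r^{d-1}dr\le CN^{-2}r_*^{d-2}\log N,$$
where $r_*=2(|a|+\Lambda^{-1/2})$. Here we used $\Lambda(r^2-|a|^2)\ge(r/r_*)^2$ for $r\ge r_*$. Integrating over $a$, the expected sum of these terms is at most
$$\frac{Cn^3\log N}{N^{d+2}}\int_\lambda^\infty\Lambda^{-d}\Big(\Lambda^{-1/2}+\frac\Lambda N\Big)^{d-2}d\Lambda\le\frac{Cn^3\log N}{N^{d+2}}\big(\lambda^{2-3d/2}+N^{2-d}\lambda^{-1}\big).$$
The first term in parentheses dominates because $\lambda\le N^{2/3}$. By (5), the bound is $O(N^{3(\theta-\theta_*)}\log N)$.

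*A repeated index.* By symmetry, take $j=i\ne l$. The two midpoints now differ by $(x_0-x_l)/2$. Hence (8) is negligible unless
$$N|x_i-x_0|\,|x_l-x_0|\le\log N.$$
With probability tending to one, all training inputs are at distance at least $n^{-1/d}/\log N$ from $x_0$. On that event, both distances in the last display are at most $r_1=n^{1/d}\log^2N/N$, and $|a'|\le2r_1$. Integrating over the direction and length of $a'$, the expected sum of such terms is at most
$$Cn^2\int_{|a|\le r_1}(N|a|)^{1-d}N^{-2}r_1^{d-2}\log N\,da\le Cn^{3-1/d}N^{-2d}\log^CN.$$
This tends to zero, because
$$\frac{2d^2}{3d-1}-\theta_*=\frac{(d-1)(3d^2-6d+4)}{(3d-1)(9d-10)}>0 .$$
Both sums in (3) vanish in probability, so $R_3\to1$. ∎

## 5 Higher Moments of SE[·]

### 5.1 Linear Input Layer: SE[Lin]

**Theorem 2.** *For SE[Lin] in the setting of Sec. 2 and every fixed integer $k\ge0$,*
$$\theta_{2k+1}=\max\Big(1,\frac{d+k}{2k+1}\Big).$$
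*In particular, $2d-1$ is the least degree with the threshold of the posterior mean.*

The upper bound is in Sec. 6. For the lower bound, Lemma 2 and monotonicity in $n$ let us assume $1<\theta<(d+k)/(2k+1)$. Condition on $|b|\ge\tau$. The original risk is at least $\mathbb P(|b|\ge\tau)$ times the optimal risk under this conditional law. It thus suffices to show that the cumulant sum in (3) vanishes under that law, with all indices in $S$.

Expand each cumulant into moments and each moment into pairings. This gives a bounded number of terms $\mathbb E[c_i\prod K_{jl}]$ with at most $k$ pairs. Each $K_{jl}$ is evaluated at $b$ or at an independent copy of $b$. To square such a term, introduce a second, primed, set of slopes.

Only $c_ic_i'$ depends on $x_0$. The Fourier transform of the cube bounds the absolute value of its integral over $x_0$ by
$$\Upsilon(b,b')=\iint_{|\omega|,|\omega'|>\tau}\prod_{r=1}^d\min\Big(1,\frac2{N|\omega b_r+\omega'b_r'|}\Big)\mu(\omega)\mu(\omega')\,d\omega\,d\omega'.$$
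This bound does not involve the training inputs. Before conditioning, the variables $\omega b_r+\omega'b_r'$ are independent normals of variance at least $\tau^2$. Conditioning costs a constant factor, so $\mathbb E\Upsilon\le C(\log N/N)^d$.

Now fix all slopes and bound the primed kernel factors by one. Each other factor has integral at most $C/N$ in either endpoint, if its endpoints are distinct. Start from $i$, list the pairs in order, and integrate newly appearing inputs in reverse order. Including the choice of indices, a pair costs at most $Cn^2/N$ if it brings two new indices, $n$ if it brings one, and $1$ otherwise. Since $n\ge N$, the expected cumulant sum is at most
$$Cn\,(n^2/N)^k(\log N/N)^d\to0 .\qquad∎$$

### 5.2 Squared Exponential Input Layer: SE[SE]

**Theorem 3.** *For SE[SE] in the setting of Sec. 2 and every fixed $D\ge1$,*
$$\theta_D\ge\frac{1}{2\ln(D+1)}\left\lfloor\frac d{\lceil\log_2(D+1)\rceil}\right\rfloor .$$
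*Hence $\theta_D=1$ requires $D+1\ge e^{c\sqrt d}$, for an absolute constant $c>0$.*

The proof shows that no $D$ training values of $h$ locate $h(x_0)$ to accuracy $1/N$. Put $p=\lceil\log_2(D+1)\rceil$ and $q=\lfloor d/p\rfloor$, and assume $q\ge1$. For $\theta$ below the stated bound, choose $r=N^{-\vartheta}$ with
$$\theta/q<\vartheta<1/(2\ln(D+1)).$$
Take $q$ disjoint blocks of $p$ coordinates. Let $z(x)\in\mathbb R^{q2^p}$ list the multilinear monomials of each block, with one constant entry per block.

*Volumes.* Fix $0<a<1$. A multilinear polynomial $P$ with unit coefficient vector satisfies $\mathbb E|P(x)|^{-a}\le C$. This follows by induction from
$$\int_0^1|ut+v|^{-a}dt\le C\max(|u|,|v|)^{-a}.$$
If a subspace $W$ has dimension at most $D<2^p$, each block supports a unit vector orthogonal to $W$. Thus $\operatorname{dist}(z(x),W)$ dominates $q$ independent variables of the form $|P(x)|$, and $\mathbb E\operatorname{dist}(z(x),W)^{-aq}\le C$.

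The volume $\mathcal V_s$ spanned by $z(x_0),\dots,z(x_s)$ is $|z(x_0)|\ge1$ times a product of $s$ such distances. Hence $\mathbb P(\mathcal V_s<r^s)\le Cr^{saq}$ for $s\le D$. Take $a$ close to one and apply a union bound. With probability tending to one, $\mathcal V_s\ge r^s$ for every choice of $s\le D$ training inputs.

*Interpolation error.* On this event, consider any $D$ training inputs and any weights, labelled so that $|\omega_1|\ge|\omega_2|\ge\cdots$. Put $\omega_0=1$ and $\varrho=\|\sum_{j=0}^D\omega_jh(x_j)\|$. Let $s$ count the indices $j\ge1$ with $|\omega_j|>\varrho$. Set $w_j=|\omega_j|$ for $j\le s$, and $w_{s+1}=\varrho$.

For $t\le s$, the triangle inequality gives $\|\sum_{j\le t}\omega_jh(x_j)\|\le Cw_{t+1}$. By Lemma 3, the matrix $\sum_{j\le t}\omega_jz(x_j)z(x_j)^\top$ has norm at most $Cw_{t+1}$. Its determinant on the span of these vectors has absolute value $w_0\cdots w_t\mathcal V_t^2$. Therefore
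$$M_t:=(w_0\cdots w_t\,r^{2t})^{1/(t+1)}\le Cw_{t+1}.$$
We have $M_0=1$, and $M_{t+1}^{t+2}=M_t^{t+1}w_{t+1}r^2\ge cM_t^{t+2}r^2$ for $t<s$. It follows that
$$\varrho\ge cM_s\ge c\,r^{2\sum_{j=2}^{s+1}1/j}\ge c\,r^{2\ln(D+1)}\ge cN^{\epsilon-1}$$
for some $\epsilon>0$.

*Cumulants.* Each term in the moment expansion of a cumulant in (3) has a factor $\mathbb E[c_if_{j_1}\cdots f_{j_t}]$ with $t<D$. Its other factors are bounded. As in (8), this factor is zero or a sum of integrals of $e^{-N^2\omega^2\varrho^2/2}$, with $|\omega|>\tau$ and $\varrho$ of the form above. All cumulants are thus uniformly negligible. Lemma 1, with all indices in $S$, gives $R_D\to1$. ∎

## 6 Predicting DGP with Polynomials

We now prove the upper bounds in Theorems 1 and 2. Let $\theta$ exceed the stated threshold. Lemma 2 covers degree one, so let the degree be $2k+1$ with $k\ge1$.

### 6.1 Construction

Split the data into $2k+1$ equal groups. Only constants change if we call the size of each group $n$. Predict zero unless $x_0\in[1/4,3/4]^d$. Fix such an $x_0$, move it to the origin, and put $b=\nabla h(0)$. Expectations now include the training inputs.

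We use the following scales, with $\epsilon>0$ small and $\rho=\lambda/N$ in both cases:

- For SE[SE], $k=1$, $\beta=\alpha^2=N^{-\gamma}$ and $\lambda=N^{\gamma-\epsilon}$.
- For SE[Lin], $\alpha=\beta=1/20$ and $\lambda=\alpha N$.

Let $\phi$ on $\mathbb R^d$ and $\eta$ on $\mathbb R$ be smooth even probability densities, positive exactly on $1<|\cdot|<2$. Write $\phi_r(x)=r^{-d}\phi(x/r)$. Let $\hat\phi$ and $\psi$ be the characteristic functions of $\phi$ and $\eta$. For $\nu$ in the support of $\phi$, define
$$L(\nu)=\frac\lambda n\sum_i\phi_\rho(x_i)\,\psi(N\nu\cdot x_i)\,y_i,\qquad Q(\nu)=\frac1{n^2}\sum_{j,l}W(x_j,x_l)\,y_jy_l,$$
$$W(x,x')=N\alpha\,\phi_\beta\Big(\frac{x+x'}2\Big)\phi_\alpha(x-x')\,\psi\Big(\frac{\lambda\,\nu\cdot(x-x')}\alpha\Big).$$
The statistic $L$ predicts as though $\nu$ were parallel to $b$, and $Q$ tests whether it is. The first group supplies $L$. The other groups, in pairs, supply copies $Q_1,\dots,Q_k$, with $j$ and $l$ in different groups. Our predictor is a multiple of
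$$T=\langle LF\rangle,\qquad F=Q_1\cdots Q_k,\qquad \langle Z\rangle:=\lambda^{d-1}\int Z(\nu)\phi(\nu)\,d\nu .$$

We compare $T$ with $T^*=\langle\bar LB^k\rangle$, where $\bar L=\mathbb E[L\mid g,h]$ and $B=\mathbb E[Q\mid h]$. All these variables have moments bounded by powers of $N$, so negligible errors and events may be dropped.

Two estimates are used repeatedly. First, for a bounded number of polynomials $Z_j$ of bounded degree in a Gaussian family,
$$\mathbb E\prod Z_j^2\le C\prod\mathbb EZ_j^2 .\tag{9}$$
This is Hölder's inequality combined with hypercontractivity (Janson, 1997, Ch. 5). We apply it given $h$ and the inputs.

Second, if $|u|\ge1$ and $z$ lies on a line $\mathcal L$ through the origin, then
$$\lambda\int\eta(t)(1+\lambda|tu-z|)^{-d-2}dt\le C\big(1+\lambda\operatorname{dist}(u,\mathcal L)\big)^{-d}.\tag{10}$$
Indeed $|tu-z|\ge\operatorname{dist}(u,\mathcal L)$ for $|t|\ge1$, and the two remaining powers have integral $O(1/\lambda)$.

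Put $\Omega(\nu)=(1+\lambda\operatorname{dist}(\nu,\mathbb Rb))^{-d}$, so that $\langle\Omega\rangle\le C$. For $u,u'$ in the support of $\phi$, put
$$\Xi(u,u')=\int\psi(\lambda\nu\cdot u)\psi(\lambda\nu\cdot u')\phi(\nu)\,d\nu=\iint\eta(t)\eta(t')\hat\phi(\lambda(tu+t'u'))\,dt\,dt'.$$
By (10),
$$|\Xi(u,u')|\le \frac C\lambda\big(1+\lambda\operatorname{dist}(u',\mathbb Ru)\big)^{-d},\qquad\int_{1\le|u'|\le2}|\Xi|\,du'\le C\lambda^{-d}.\tag{11}$$

### 6.2 Main Term

**Lemma 5.** *$\mathbb E(T^*)^2$ is bounded, and $\mathbb Ef_0T^*$ has a positive limit.*

The proof linearizes $h$ on the supports of the weights. For a function $H$, set
$$J_H(s)=\lambda\int\eta(t)\int\phi(u)\,e^{i\lambda(sH(u)-t\nu\cdot u)}du\,dt.$$
We use this with
$$H_0(u)=\frac{h(\rho u)-h(0)}\rho,\qquad H_v(u)=\frac{h(\beta v+\alpha u/2)-h(\beta v-\alpha u/2)}\alpha,$$
where $1\le|v|\le2$. The spectral formula for $K$ gives
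$$\mathbb E[\bar L^2\mid h]=\int|J_{H_0}|^2\mu\,ds,\qquad A:=\mathbb E[f_0\bar L\mid h]=\int J_{H_0}\,\mu\,ds,$$
$$B=\iint J_{H_v}(s)\,\mu\Big(\frac{s\lambda}{N\alpha}\Big)\phi(v)\,dv\,ds .$$

For SE[Lin], $H_0=H_v=b\cdot u$. For SE[SE], fix $q$ as large as needed. Outside an event of negligible probability, $\|h\|_{C^{q+3}}\le\log N$. Taylor's formula then shows that $H_0$ and $H_v$ differ from $b\cdot u$ in $C^q$ by $O(\rho\log N)$ and $O((\beta+\alpha^2)\log N)$. There is no term of order $\alpha$ because $H_v$ is a symmetric difference. Also $\lambda\rho\le N^{-\epsilon}$ and $\lambda\beta=N^{-\epsilon}$.

For $|s|\le\log^2N$, absorb the nonlinear part of the phase into the amplitude and integrate by parts. The inner integral of $J_H$ equals
$$\hat\phi(\zeta)+O\big(N^{-\epsilon/2}(1+|\zeta|)^{-q}\big),\qquad\zeta=\lambda(sb-t\nu).\tag{12}$$
In this range $|J_H|\le C\Omega$ by (10). Moreover, $J_H$ is negligible unless $1/2\le|s||b|\le5$, since $1\le|t\nu|\le4$.

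The range $|s|>\log^2N$ has negligible $\mu$-mass. It also contributes negligibly to $B$ when $|b|\ge1/\log N$. There the phase is $\lambda s|b|$ times a function close in $C^q$ to $u\cdot b/|b|$, so integration by parts bounds the inner integral by $C(\lambda|s||b|)^{1-q}$. Up to negligible errors, we obtain
$$\mathbb E[\bar L^2\mid h]^{1/2}\le Ce^{-c/|b|^2}\Omega,\qquad |B|\le C\Omega/|b|\ \text{ if }|b|\ge1/\log N.\tag{13}$$
For $|b|<1/\log N$, the first bound is itself negligible. Minkowski's inequality now bounds $\mathbb E[(T^*)^2\mid h]$ by a constant, outside the exceptional event.

By bounded convergence, it remains to show that $\mathbb E[f_0T^*\mid h]=\langle AB^k\rangle$ has a positive limit for each smooth $h$ with $b\ne0$. Put $\mathbf e=b/|b|$ and $\nu=r\mathbf e+z/\lambda$ with $z\perp b$, so that $\lambda^{d-1}d\nu=dr\,dz$. Substituting $s=(tr+s'/\lambda)/|b|$ and using (12) gives
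$$A\to\frac1{|b|}\int\eta(t)\,\mu\Big(\frac{tr}{|b|}\Big)\Phi(tz)\,dt,\qquad\Phi(z)=\int\hat\phi(s'\mathbf e-z)\,ds'.$$
The limit of $B$ is the same for SE[Lin]. For SE[SE], $\mu(0)$ replaces $\mu(tr/|b|)$. Eq. (13) justifies dominated convergence. The limit of $\langle AB^k\rangle$ is therefore an integral, with positive weights in $t_0,\dots,t_k$, of
$$\int_{b^\perp}\Phi(t_0z)\cdots\Phi(t_kz)\,dz .$$

Now $\Phi$ is a positive multiple of the characteristic function of a vector $U\in b^\perp$ with density proportional to $\phi$. The last integral is thus a positive multiple of the density at zero of $\sum_jt_jU_j$, for independent copies $U_j$. It is nonnegative and continuous in $t$. It is positive for some $t$, because $k+1\ge2$ collinear vectors with lengths in $(1,4)$ can sum to zero. ∎

### 6.3 Fluctuations

**Lemma 6.** *If $\epsilon$ is small enough, then $\mathbb E(T-T^*)^2\to0$.*

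Write $T-T^*=\langle(L-\bar L)F\rangle+\langle\bar L(F-B^k)\rangle$. Given $g$, $h$ and the other groups, the first term is a centered mean of independent variables. By (9), its second moment is at most
$$\frac{C\lambda^2}{n\rho^d}\,\mathbb E\int\phi(u)^2\big\langle\psi(\lambda\nu\cdot u)F\big\rangle^2du .$$
The operator with kernel $\psi(\lambda\nu\cdot u)$ maps $L^2(\phi\,d\nu)$ to $L^2$ of the annulus. Its product with its adjoint has kernel $\Xi$, so its squared norm is at most $C\lambda^{-d}$ by (11) and Schur's test.

For the second term, use Minkowski's inequality, (9) and (13), followed by Cauchy–Schwarz with $\langle\Omega\rangle\le C$. Together these give
$$\mathbb E(T-T^*)^2\le\frac{CN^d}{n\lambda^{d-1}}\,\mathbb E\langle F^2\rangle+C\,\mathbb E\big\langle\Omega(F-B^k)^2\big\rangle+o(1).\tag{14}$$

Sorting the terms of $Q^2$ by their shared indices and using (9),
$$\operatorname{Var}(Q\mid h)\le C\big(V_0+V_1/n+V_2/n^2\big),$$
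where
$$V_0=\operatorname{Var}\Big(\iint W(x,x')f(x)f(x')\,dx\,dx'\,\Big|\,h\Big),$$
$$V_1=\int\mathbb E\Big[\Big(\int W(x,x')f(x')\,dx'\Big)^2\Big|\,h\Big]dx,\qquad V_2=\iint W^2\le \frac{CN^2\alpha^{2-d}}{\beta^{d}\lambda}.$$

*The case SE[SE].* Let $u,v,u',v'$ be independent with density $\phi$. Put $x_{1,2}=\beta v\pm\alpha u/2$ and $x_{3,4}=\beta v'\pm\alpha u'/2$. By (7), the midpoint term of (6), and (11),
$$\mathbb E\langle B^2\rangle=\lambda^{d-1}N^2\alpha^2\,\mathbb E[\Xi K_{12}K_{34}]\le\frac C{\lambda\beta}\,\mathbb E|v-v'|^{-1}\le CN^\epsilon .$$

Since $W$ is symmetric, $\mathbb E\langle V_0\rangle=2\lambda^{d-1}N^2\alpha^2\,\mathbb E[\Xi K_{13}K_{24}]$. The chords $x_1-x_3$ and $x_2-x_4$ span the area $\alpha\beta|(v-v')\wedge(u-u')|$. By (7) and the direction term of (6),
$$\mathbb E_hK_{13}K_{24}\le\min\Big(1,\frac C{N^2\alpha\beta\,|(v-v')\wedge(u-u')|}\Big).$$
Integrate over one component of $v$ perpendicular to $u-u'$, and then over the component of $u'$ along $u$. This gives $C\log^2N/(N^2\alpha\beta)$. The other components of $u'$ give $C\lambda^{-d}$ by (11). Hence
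$$\mathbb E\langle V_0\rangle\le \frac{C\alpha\log^2N}{\lambda\beta}=CN^{\epsilon-\gamma/2}\log^2N\to0 .$$

In $V_1$, expand the square with $x'=x-\alpha u$ and $x''=x-\alpha u'$. Bound the midpoint weight of $(x,x'')$ by $C\beta^{-d}$. By (2), $0\le\mathbb Ef(x')f(x'')\le\min(1,C/(N\alpha|u-u'|))$. The same integration over $u'$ gives
$$\mathbb E\langle V_1\rangle\le\frac{CN\alpha\log N}{\beta^d\lambda}=CN^{1+(d-3/2)\gamma+\epsilon}\log N=o(n).$$
The last step uses $\theta_*\ge1+(d-1)\gamma$, which follows from (5) and $\gamma\le1/2$. Subtracting the two identities in (5) also gives
$$\langle V_2\rangle\le CN^{2+(5d/2-3)\gamma}=CN^{2\theta_*}=o(n^2).$$

Thus $\mathbb E\langle(Q-B)^2\rangle\to0$. The right side of (14) is at most $CN^{\theta_*-\theta+d\epsilon}+o(1)$, which vanishes for small $\epsilon$.

*The case SE[Lin].* All phases are linear, so $J=J_{H_0}$ satisfies $|J(s)|\le C\Omega$ for every $s$. Since $\lambda=N\alpha$, we get $|B|\le C\Omega$. The inner integral of $V_1$ has the form of $\bar L$, with the uniformly smooth amplitude $\phi(u)\phi_\beta(x-\alpha u/2)$. Hence $V_1\le C\Omega^2$. Also $V_2\le CN$, and
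$$V_0=2\iint\Big|J\Big(\frac{\omega+\omega'}2\Big)\hat\phi\big(\lambda(\omega-\omega')b\big)\Big|^2\mu(\omega)\mu(\omega')\,d\omega\,d\omega'\le C\Omega^2\min\Big(1,\frac1{N|b|}\Big).$$
Apply (9), and then average over the independent inputs of the groups. This gives
$$\mathbb E[F^2\mid h]\le C(\Omega^2+N/n^2)^k,\qquad\mathbb E[(F-B^k)^2\mid h]\le C\operatorname{Var}(Q\mid h),$$
where the second bound follows by telescoping the product. The right side of (14) is therefore at most
$$C\big(N/n+N^{d+k}/n^{2k+1}\big)+o(1)\to0 .\qquad∎$$

By Lemmas 5 and 6, $(\mathbb Ef_0T)^2/\mathbb ET^2$ stays bounded away from zero. This ratio is the variance explained by the best multiple of $T$. It does not depend on $x_0\in[1/4,3/4]^d$, by stationarity of $f$. Hence $\limsup R_{2k+1}<1$, which completes the proofs of Theorems 1 and 2. ∎

## 7 Interpretation of the Thresholds

| Model | Predictor | Exponent | $d=2$ | $d=3$ | $d=10$ |
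|---|---|---|---|---|---|
| Both | effective-kernel GP | $d$ | $2$ | $3$ | $10$ |
| SE[SE] | cubic | $\frac{5d^2-2d-4}{9d-10}$ | $3/2$ | $35/17$ | $119/20$ |
| SE[Lin] | cubic | $\frac{d+1}3$ | $1$ | $4/3$ | $11/3$ |
| SE[Lin] | degree $2d-1$ | $1$ | $1$ | $1$ | $1$ |
| Both | posterior mean | $1$ | $1$ | $1$ | $1$ |

*Table 1: Exponent of $N$ in the sample size needed to explain a fixed fraction of the variance.*

The GP needs a training input within about $1/N$ of the test point. The posterior mean learns $h$ and can use any input near the same level set. The fourth moment offers something in between: it lets a long chord indicate whether a short chord lies along a level set.

In SE[Lin], any parallel chord will do. In SE[SE], Lemma 4 requires the two chords to have nearly the same midpoint and squared length as well. The best compromise pairs a chord of length about $N^{\gamma-1}$ with chords of length about $N^{-\gamma/2}$, whose midpoints lie within $N^{-\gamma}$ of the test point. The two identities in (5) balance the supply of short chords against the noise from the long ones.

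**Remark 2.** Lu et al. note that at short distances the effective kernel of SE[SE] approaches the rational quadratic kernel of SE[Lin]. Accordingly, the two models have the same linear threshold. Higher moments separate them. Polynomials reach the posterior's threshold with moments of order $2d$ in SE[Lin], but need order at least $e^{c\sqrt d}$ in SE[SE].

## 8 CONCLUSIONS

For two-layer DGPs with one hidden unit, uniform inputs and fixed noise, we have found the exact sample exponent of cubic prediction in SE[SE] and of every fixed degree in SE[Lin]. The fourth moment improves on the effective kernel by a power of $N$. In SE[SE], a polynomial gap to the posterior mean remains in every dimension $d\ge2$.

Our thresholds mark where a fixed fraction of the variance becomes predictable. We do not claim that the risk of a nonlinear polynomial tends to zero just above them. The lower bounds in Theorems 1–3 do not cover non-polynomial uses of the responses, such as hyperparameter fitting. Theorem 3 is not sharp, and the exact exponents of SE[SE] for degree five and above remain open.
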